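# When Does Platform Entry Preserve Surplus? Patience, Competition, and Exact Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that copies its sellers' successful products decides how long to wait before doing so. Seo, Wang, and Parkes modeled this decision as a Stackelberg game. Their simulations suggest that a sufficiently forward-looking platform keeps its market healthy. We determine when this holds in every market, measuring health by surplus net of costs.

Let the seller and the platform have discount factors $\delta$ and $\beta$. With one seller, the revenue-maximizing entry delay yields at least the joint payoff of a ban on entry in every market if and only if $\beta^2\ge\delta$. We find the exact worst-case ratio for all discount factors and every minimum delay a regulator might impose. When all cash flows are discounted at $\delta$, a constant guarantee holds exactly when $\beta>\delta$, but it deteriorates again as $\beta\to1$. Product-specific delays give a constant guarantee even at $\beta=\delta$.

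With two competing sellers, neither patience nor any market-independent regulation of the entry delay gives a guarantee. Auctioning exclusive licenses restores constant guarantees for any number of sellers.

## 1 Introduction

Large online marketplaces learn which products sell by watching third-party sellers try them. They can then offer the successful products themselves. This transfers revenue to the platform and frees the seller to try something else. It also weakens the seller's reason to experiment. Proposed responses range from a mandatory waiting period to a ban on the platform's dual role.

Seo, Wang, and Parkes [1] study a model in which the platform commits to an entry delay and capacity-constrained sellers then explore products of uncertain demand. They compute optimal policies against one seller and simulate markets with two. In their examples, the platform's self-interest limits the harm it does. This leaves the general questions open:

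*How patient must a platform be for its preferred entry policy to be safe in every market? When patience is not enough, which regulation is?*

**Our Contributions.** We answer both questions for surplus net of innovation costs. All guarantees are independent of the number of products and of their rewards, costs, and success probabilities.

For one seller and a delay common to all products, we determine the worst case exactly (Theorem 1). Suppose the delay must be at least $L$, and set

$$\kappa_L=\frac{1-\beta}{\beta-\delta}\Big(\frac{\delta}{\beta}\Big)^{L}\ \text{ if }\beta>\delta,\qquad \kappa_L=\infty\ \text{ otherwise.}$$

In the worst case, a ban improves on the platform's choice by a factor of exactly $\max\{1,\kappa_L\}$. The best permitted delay improves on it by exactly $1+\kappa_L$. So unregulated entry is never worse than a ban precisely when $\beta^2\ge\delta$. For every $\beta>\delta$, a finite minimum delay achieves the same.

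That result values each party's income at its own discount factor. We next discount everything at $\delta$, which removes any gain from merely shifting late revenue to the more patient party. The worst-case ratio is still finite exactly when $\beta>\delta$. It is not monotone in patience, and we find its growth rate at both extremes (Theorem 2). If the platform can choose a separate delay for each product, equal patience suffices (Theorem 3).

Competition overturns these conclusions. With two sellers, every market-independent rule for the common delay loses almost all surplus in some market, whichever Nash equilibria are played (Theorem 4). This covers bans and randomized rules. Exclusive licenses remove the obstacle (Theorem 5).

### 1.1 Related Work

**Hybrid Platforms.** Our model and its index policy come from [1], which proves no welfare bound. Hagiu, Teh, and Wright [2] analyze bans on the dual role. Madsen and Vellodi [3] show that the effect of restricting a platform's data use depends on the tail of demand, and study rules that delay access to data. We seek guarantees that hold across all markets.

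**Fees and Linear Contracts.** The closest worst-case results concern commissions. Eden, Ma, and Parkes [4] prove a tight logarithmic welfare loss for revenue-maximizing fees in homogeneous-goods markets. Linear contracts have no constant guarantee in general [5, 6]. Constants are known under relaxed incentive constraints [7] or distributional assumptions [8]. Theorem 1 needs neither. Its proof adapts the envelope argument and equal-revenue instances of [5, 6]. The new point is that unequal patience turns their divergent sum into a geometric series. Gains from unequal patience in repeated games were studied by Lehrer and Pauzner [9].

**Search and Experimentation.** We use the index theory of Gittins [10] and Whittle [11]. One step of Theorem 3 is Samuel-Cahn's threshold argument [12], applied to capped values as in [13]. Theorem 5 uses the standard correlation gap [14]. Free riding in experimentation goes back to Bolton and Harris [15], and the case for granting exclusive rights before development to Kitch [16].

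## 2 Surplus Guarantees with a Single Seller

### 2.1 The Stackelberg Model

**Products.** There are finitely many independent products. Offering product $j$ for the first time, or *launching* it, costs $c_j\ge0$. With probability $p_j$ it is a *hit* and pays $g_j$ per period. Otherwise it is a *flop* and pays $b_j$ per period, where $g_j>b_j\ge0$. Rewards begin in the launch period.

**The Seller.** The seller offers at most one product in each period $t=0,1,\dots$ and has discount factor $\delta\in(0,1)$. Write

$$H=\frac1{1-\delta},\qquad h(T)=H(1-\delta^T).$$

**The Platform.** The platform has discount factor $\beta\in(0,1)$ and commits to a delay $T\in\{1,2,\dots,\infty\}$. If a hit is launched at date $t$, the platform takes its entire reward from date $t+T$ onward. This is *global entry*. Under *heterogeneous entry*, each product has its own delay $T_j$. A *ban* imposes $T=\infty$. A *floor* $L$ requires $T\ge L$, so $L=1$ means no regulation.

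**Surplus.** Let $U(T)$ be the seller's optimal payoff, and let $t_j$ be the launch date of product $j$ in the seller's response. Define

$$A_\gamma(T)=\mathbb E\sum_{\text{launched hits }j}\gamma^{t_j}g_j .$$

The platform's revenue is $R(T)=\beta^TA_\beta(T)/(1-\beta)$. It chooses a maximizer $T^*$ over $T\ge L$ and earns $R^*$. We use two measures of surplus:

$$W(T)=U(T)+R(T),\qquad S(T)=U(T)+\delta^TH\,A_\delta(T).$$

The *joint payoff* $W$ adds the two parties' present values. The *common-discount surplus* $S$ is total sales minus costs, all discounted at $\delta$. They coincide when $\beta=\delta$, and $W(\infty)=S(\infty)=U(\infty)$.

### 2.2 The Seller's Response

Define

$$s_j(y;T)=-c_j+p_jh(T)(g_j-y)+(1-p_j)\max\{b_j-y,\;H(b_j-y)\}.$$

This function is continuous and strictly decreasing in $y$. Its root $\sigma_j(T)\le g_j$ is the Gittins index of the unlaunched product.

An *index policy* sells each hit until the platform enters. At all other times it chooses an option of largest index. An unlaunched product has index $\sigma_j(T_j)$, a known flop has index $b_j$, and idling has index $0$. Index policies are optimal [1, Proposition 1; 10]. As in [1], the seller follows one. Ties may be broken arbitrarily.

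We need two further facts. First, suppose the seller pays a rent $y\ge0$ for each period in which it offers a product. Total rent is at most $Hy$. Net of rent, product $j$ is worth at most $s_j(y;T_j)^+$ in expectation at its launch. Hence

$$U\le Hy+\sum_j s_j(y;T_j)^+. \tag{1}$$

Second, consider a ban. Write $\sigma_j=\sigma_j(\infty)$ and $\varphi_j=(1-p_j)\delta$. Let $X_j$ equal $\min\{b_j,\sigma_j\}$ with probability $\varphi_j$, and $\sigma_j$ otherwise. Then

$$s_j(y;\infty)^+=H\,\mathbb E(X_j-y)^+,\qquad U(\infty)=H\int_0^\infty\Big(1-\prod_j\Pr[X_j\le z]\Big)dz. \tag{2}$$

The first identity follows by comparing roots and slopes. The second is Whittle's formula [11], whose $j$th factor is $\mathbb E\,\delta^{\tau}$ for $\tau$ the number of plays until the index of arm $j$ is at most $z$. Here that factor equals $\Pr[X_j\le z]$.

### 2.3 Surplus Under the Optimal Platform Policy

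#### 2.3.1 Global Entry and the Joint Payoff

**Theorem 1.** *For all $\delta,\beta\in(0,1)$ and every floor $L$,*

$$\sup_{\text{markets}}\frac{W(\infty)}{W(T^*)}=\max\{1,\kappa_L\},\qquad \sup_{\text{markets}}\ \sup_{T\ge L}\frac{W(T)}{W(T^*)}=1+\kappa_L .$$

*In particular, unregulated entry yields at least the joint payoff of a ban in every market if and only if $\beta^2\ge\delta$.*

*Proof.* Appendix A.1 gives the lower bounds. For the upper bounds, assume $\beta>\delta$. There are three steps.

*Step 1 (One Period of Protection).* Under delay $T-1$, the seller can use its optimal strategy for delay $T$. It loses only the last sale of each hit. Since $A_\delta\le A_\beta$,

$$U(T)-U(T-1)\le\delta^{T-1}A_\delta(T)\le(1-\beta)\,\delta^{T-1}\beta^{-T}R(T).$$

*Step 2 (Summing over Delays).* The same imitation argument gives $0\le U(\infty)-U(T)\le\delta^TH\sum_jp_jg_j$, so $U(T)\to U(\infty)$. Sum Step 1 over all delays above $T$, bounding each revenue by $R^*$. For every $T\ge L$,

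$$U(\infty)-U(T)\le R^*\sum_{k>T}(1-\beta)\delta^{k-1}\beta^{-k}=\kappa_TR^*. \tag{3}$$

*Step 3 (Comparing Payoffs).* The function $U$ is nondecreasing, so $W(T^*)\ge R^*+U(L)$. By (3), $W(\infty)\le U(L)+\kappa_LR^*$. For every $T\ge L$,

$$W(T)\le R^*+U(\infty)\le U(L)+(1+\kappa_L)R^*.$$

These give both upper bounds. Finally, $\kappa_1\le1$ means $\delta(1-\beta)\le\beta(\beta-\delta)$, which is $\delta\le\beta^2$. ∎

**Scope.** The upper bounds use only that the seller optimizes and can reuse a strategy under another delay. They therefore hold for correlated products, and in expectation when costs are private. They also hold for any group of sellers that maximizes its joint profit.

The platform may also optimize over a larger class of entry policies, including ones that depend on the public history. If the class contains the global delays $T\ge L$ and respects the floor, every policy in it leaves the seller between $U(L)$ and $U(\infty)$. Step 3 then applies unchanged.

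**An Illustration.** The single-seller experiments in [1] use $\delta=0.9$ and $\beta=0.95$, for which $\kappa_1=18/19$. At these values no market has a higher joint payoff under a ban. At $\beta=0.94$ some markets do, and the shortest floor that eliminates them is $L=10$.

#### 2.3.2 Global Entry and the Common-Discount Surplus

Large platform revenue need not imply large $S$, because the revenue may come from very late discoveries. The next proof shows that this effect is limited at the platform's optimum.

**Theorem 2.** *Let $C_L$ be the supremum of $S(\infty)/S(T^*)$ over all markets. If $\beta\le\delta$, then $C_L=\infty$. If $\beta=\delta^\rho$ with $0<\rho<1$, then*

$$\frac{1-\delta}{\beta-\delta}\le C_L\le\Lambda^{1/\rho},\qquad\text{where }\ \Lambda=\frac{1-\delta}{\rho(\beta-\delta)(1-\delta^L)^{1-\rho}}.$$

*For fixed $\delta$ and $L$,*

$$C_L\sim\frac{1-\delta}{\beta-\delta}\ \text{ as }\beta\downarrow\delta,\qquad \ln C_L\sim\frac1\rho\ln\frac1\rho\ \text{ as }\beta\uparrow1 .$$

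*Proof.* We prove the upper bound in four steps. If $R^*=0$, then (3) gives $U(T^*)=U(\infty)$. So assume $R^*>0$. Write $T=T^*$, $x=\delta^T$, and $A_\gamma=A_\gamma(T)$.

*Step 1 (Restarting the Search).* Fix a history of the index policy at date $t$. Let $\tau\ge t$ be the launch date of the next hit and $g$ its reward, with $g=0$ if there is none. We claim that

$$xH\;\mathbb E[\delta^{\tau-t}g\mid\text{history}]\le U(\infty). \tag{4}$$

Consider a seller who starts at date $0$ under a ban. It copies the launches that the index policy makes after this history, shifted $t$ periods earlier. It stops at the first hit and sells that hit forever. If a product with $\sigma_j(T)<b_j$ flops, the index policy sells it forever, and the copy does the same. In all other periods the copy idles.

Every launched product has $\sigma_j(T)\ge0$. The equation defining its index therefore gives

$$c_j\le p_jh(T)g_j+(1-p_j)\cdot\begin{cases}b_j&\text{if }\sigma_j(T)\ge b_j,\\ Hb_j&\text{if }\sigma_j(T)<b_j.\end{cases}$$

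So each launch earns the copy at least $p_jg_j(H-h(T))=xHp_jg_j$ in expectation. Summing over launches proves (4).

*Step 2 (A Tail Bound).* Each hit occupies the seller for $T$ periods. Among hits launched from date $t$ onward, the search for the $(i+1)$st thus begins no earlier than $t+iT$. Apply (4) at the start of each search and sum over $i\ge0$:

$$\mathbb E\sum_{\text{hits }j:\ t_j\ge t}\delta^{t_j}g_j\le\delta^tB,\qquad B:=\frac{U(\infty)}{xH(1-x)}. \tag{5}$$

*Step 3 (Changing the Discount Factor).* We use the computation behind Kolmogorov's weak-type inequality. Note that

$$\beta^t=\delta^t\int_0^{\delta^{-t}}(1-\rho)z^{-\rho}\,dz .$$

By (5), hits with $\delta^{-t_j}\ge z$ contribute at most $\min\{A_\delta,B/z\}$ to $A_\delta$. Hence

$$A_\beta\le\int_0^\infty(1-\rho)z^{-\rho}\min\{A_\delta,B/z\}\,dz=\frac1\rho A_\delta^{\rho}B^{1-\rho}.$$

*Step 4 (Using Platform Optimality).* Let $r=xHA_\delta$, so that $S(T)=U(T)+r$. By (3) and Step 3,

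$$U(\infty)\le U(T)+\frac{xA_\beta}{\beta-\delta}\le U(T)+\Lambda\,r^\rho\,U(\infty)^{1-\rho}.$$

Normalize $U(\infty)=1$ and put $q=S(T)$. Since $\Lambda\ge1$, we are done if $q\ge1$. Otherwise $r\le q<1$. The map $z\mapsto\Lambda z^\rho-z$ increases on $[0,1]$ because $\rho\Lambda\ge1$. Therefore

$$1\le q-r+\Lambda r^\rho\le\Lambda q^\rho,$$

which is the upper bound.

Appendix A.1 proves the stated lower bound and the case $\beta\le\delta$. Appendix A.2 proves that, whenever $2H(1-\beta)\le1$,

$$C_L\ge2\delta\,\big(2H(1-\beta)\big)^{-1/\rho}. \tag{6}$$

As $\beta\downarrow\delta$, we have $(1-\rho)\ln(\beta-\delta)\to0$, so $\Lambda^{1/\rho}\sim(1-\delta)/(\beta-\delta)$. As $\beta\uparrow1$, we have $1-\beta=\Theta(\rho)$ and $\Lambda=\Theta(1/\rho)$. The logarithms of (6) and of the upper bound are then both $(\ln(1/\rho)+O(1))/\rho$. ∎

Steps 1 and 2 apply to every finite delay. Taking $t=0$ in (5) gives $S(T)\le\big(1+\frac1{1-\delta^L}\big)S(\infty)$ for all $T\ge L$. So $S(T^*)$ is also within a constant factor of the surplus at the best permitted delay.

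#### 2.3.3 Global Entry with a Fee

These guarantees fail if the platform can also take a share $\alpha\in[0,\bar\alpha]$ of sales, for any cap $\bar\alpha\in(0,1)$ and any discount factors. The reason is the equal-revenue construction of [5].

Take $K$ products with $p_m=0$ and $b_m=2^m$, and set $b_0=0$. Let $\alpha_1=1$, let $\alpha_i=2^{-i}\bar\alpha$ for $i\ge2$, and let

$$c_m=H\sum_{i\le m}(b_i-b_{i-1})(1-\alpha_i).$$

The seller sells one product forever, and chooses $m\ge2$ only if $\alpha\le\alpha_m$. Such a fee earns at most $\bar\alpha$ per period, whereas the fee $\bar\alpha$ earns $2\bar\alpha$. The platform therefore induces product $1$, whose surplus does not depend on $K$. Without a fee, the seller earns at least $H(K-1)\bar\alpha/2$.

#### 2.3.4 Heterogeneous Entry

Now let the platform choose a vector $\mathbf T$ of delays, with no floor and no fee. Let $\mathbf T^*$ be revenue-optimal, with revenue $R^*$.

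**Theorem 3.** *If $\beta\ge\delta$, then $W(\mathbf T)\le(2+3/\delta)\,W(\mathbf T^*)$ in every market and for every $\mathbf T$, including the ban. If $\beta<\delta$, then $W(\infty)/W(\mathbf T^*)$ is unbounded.*

*Proof.* Appendix A.3 treats $\beta<\delta$. Assume $\beta\ge\delta$, and set

$$\lambda_0=\max\{0,\max_j\sigma_j(1)\},\qquad\lambda=\max\{\lambda_0,\max_j\min\{b_j,\sigma_j\}\}.$$

We first show how to price one product. We then bound $H\lambda_0$, $H(\lambda-\lambda_0)$, and $U(\infty)-H\lambda$ in turn.

*Step 1 (Pricing One Product).* Suppose $\lambda_0\le y<\sigma_j$. Let $T_j(y)$ be the least delay $T$ with $\sigma_j(T)>y$. It is finite and at least $2$. For this $T$ we have $s_j(y;T-1)\le0$, so

$$s_j(y;\infty)\le s_j(y;\infty)-s_j(y;T-1)\le p_jg_j\delta^{T-1}H.$$

Valued at its launch date, the product thus earns the platform $p_jg_j\beta^T/(1-\beta)\ge\delta\,s_j(y;\infty)$.

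*Step 2 (Value up to $\lambda_0$).* Suppose $\lambda_0>0$. When all delays equal $1$, the seller starts with a product $k$ of index $\lambda_0$. Hence $R^*\ge\delta Hp_kg_k$. Also $U(1)\ge-c_k+p_kg_k+(1-p_k)Hb_k$. Adding these,

$$R^*+U(1)\ge w:=-c_k+H\big(p_kg_k+(1-p_k)b_k\big).$$

If $\lambda_0\ge b_k$, then $\lambda_0=-c_k+p_kg_k+(1-p_k)b_k\le w/H$. If $\lambda_0<b_k$, then $w-H\lambda_0=s_k(\lambda_0;\infty)\ge s_k(\lambda_0;1)=0$. In every case, including $\lambda_0=0$,

$$H\lambda_0\le R^*+U(1).$$

*Step 3 (Value between $\lambda_0$ and $\lambda$).* Suppose $\lambda=\min\{b_k,\sigma_k\}>\lambda_0$. Give product $k$ the delay $T_k(\lambda_0)$ and every other product the delay $1$. The seller launches $k$ first. The function $s_k(\cdot;\infty)$ has slope $-H$ below $b_k$ and is nonnegative at $\lambda$. Step 1 therefore gives

$$H(\lambda-\lambda_0)\le s_k(\lambda_0;\infty)\le R^*/\delta.$$

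*Step 4 (Value above $\lambda$).* If $\sigma_j>\lambda$, then $b_j\le\lambda$. For such a product, $s_j(y;\infty)=H(1-\varphi_j)(\sigma_j-y)$ whenever $y\ge\lambda$. By continuity, some $\theta\ge\lambda$ satisfies

$$\theta-\lambda=\sum_j(1-\varphi_j)(\sigma_j-\theta)^+ .$$

Taking $y=\theta$ in (1) gives $U(\infty)\le H\lambda+2H(\theta-\lambda)$.

Give each product in $J=\{j:\sigma_j>\theta\}$ the delay $T_j(\lambda)$, and all others the delay $1$. Only unlaunched products in $J$ have index above $\lambda$, so the seller launches these first. Condition on any random tie-breaking, and order $J$ as it is launched along the history in which every launch flops.

Let $\Phi=\prod_{j\in J}\varphi_j$. Counting only launches preceded by no hit, Step 1 yields

$$\begin{aligned}R^*&\ge\delta H\sum_{j\in J}\Big(\prod_{i\in J,\ i<j}\varphi_i\Big)(1-\varphi_j)(\sigma_j-\lambda)\\&\ge\delta H\Big[(1-\Phi)(\theta-\lambda)+\Phi\sum_{j\in J}(1-\varphi_j)(\sigma_j-\theta)\Big]=\delta H(\theta-\lambda).\end{aligned}$$

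Thus $U(\infty)-H\lambda\le2R^*/\delta$.

Adding Steps 2–4 gives $U(\infty)\le U(1)+(1+3/\delta)R^*$. The theorem follows because $W(\mathbf T)\le R^*+U(\infty)$ and $W(\mathbf T^*)\ge R^*+U(1)$. ∎

## 3 An Impossibility Theorem for Competing Sellers

### 3.1 The Multi-Seller Game

We use the game of [1] with an infinite horizon, commonly known costs, and equal sharing of rewards. Sellers move simultaneously in each period and discount at $\delta$. Seller $i$ pays $c_{ij}$ when it first offers product $j$, and $c_{ij}=\infty$ means that it cannot offer $j$. Actions and outcomes are public. The platform enters a hit $T$ periods after its first launch.

Fix any Nash equilibrium for each delay. Let $U(T)$ be the sellers' total payoff, and define $R$, $W$, and $S$ as before.

A *rule* is a probability distribution over nonempty sets $\mathcal T\subseteq\{1,2,\dots,\infty\}$ of permitted delays. It may depend on $\delta$ and $\beta$, but not on the market. The platform observes $\mathcal T$ and picks a revenue-maximizing $T^*\in\mathcal T$. Floors, mandated delays, bans, and lotteries over them are all rules.

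### 3.2 No Rule Preserves Surplus

**Theorem 4.** *Fix $\delta,\beta\in(0,1)$, a rule, and $\varepsilon>0$. There is a market with two sellers and three products, and a finite delay $m$, such that under every selection of Nash equilibria,*

$$\max\{W(T^*),S(T^*)\}\le\varepsilon\,U(m)\quad\text{with probability at least }1-\varepsilon .$$

*If the rule is a floor, there is also a market with two sellers and two products in which $\max\{W(T^*),S(T^*)\}\le\varepsilon\,U(\infty)$.*

In the construction, a discovery barely pays its discoverer but is valuable to an imitator. It requires a delay so long that the platform gains almost nothing from it.

*Proof.* There are five steps.

*Step 1 (The Market).* Let $p=1/(8H)$ and $G=H/\delta$. Choose $\eta>0$ such that

$$\xi:=2\eta H<\tfrac18,\qquad\eta\Big(H+\frac1{1-\beta}\Big)\le\frac{\varepsilon p\delta}4 .$$

Choose $\ell\ge1$ with $\Pr[\ell<\min\mathcal T<\infty]\le\varepsilon$. Then choose $m>\ell$ so large that $\beta^m(G+2)<\eta\beta^\ell$ and $GH\delta^m/2\le\eta$. All flops pay zero.

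| Product | Hit probability | Hit reward | Cost to seller 1 | Cost to seller 2 |
|---|---|---|---|---|
| 0 | $p$ | $1$ | $\frac p2\big(1+\frac{h(m-1)+h(m)}2\big)$ | $\frac14$ |
| 1 | $1$ | $G$ | $\frac G2\big(h(m)+H\big)$ | $\infty$ |
| 2 | $1$ | $\eta$ | $\infty$ | $0$ |

Define

$$v_0(T)=\frac p2\Big(h(T)-\frac{h(m-1)+h(m)}2\Big),\qquad v_1(T)=G\Big(h(T)-\frac{h(m)+H}2\Big)\le\eta .$$

All histories below are reached with positive probability. At such a history, any action a seller takes with positive probability yields its equilibrium continuation payoff. That payoff is at least what the seller can guarantee against an arbitrary opponent.

*Step 2 (Separating the Products).* Seller 2 never launches product 0, because $pH+\eta H<1/4$.

Once seller 1 launches product 1, it sells that product until entry. Skipping a period would lose $G$, while product 0 can bring at most $H<G$. Launching product 1 therefore contributes exactly $v_1(T)$.

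Suppose product 0 is a known hit with $k\ge1$ periods left before entry. Seller 1 can guarantee $h(k)/2\ge1/2$. Launching product 1 would occupy it for all these periods and pay at most $\eta$, so it does not do so. Thus products 0 and 1 are never protected hits at the same time. While product 0 is protected, the other products offer a joint continuation profit of at most $\eta+\eta H\le\xi$.

*Step 3 (Immediate Imitation).* Suppose product 0 is a known hit with $k$ periods left, where $k=\infty$ is allowed.

First assume both sellers have paid for it. Each can guarantee $h(k)/2$, and together they receive at most $h(k)+\xi$. So each receives at most $h(k)/2+\xi$. For $k\ge1$, a seller who skips product 0 receives at most

$$\eta+\delta\big(h(k-1)/2+\xi\big)<h(k)/2. \tag{7}$$

Both therefore offer it in every remaining period.

Next assume seller 2 has not paid. It can guarantee $u_k=h(k)/2-1/4$ for $k\ge1$, and $u_0=0$. Note that $u_k-\delta u_{k-1}\ge1/4$. Call its continuation payoff minus $u_k$ its *excess*. Excesses are nonnegative and bounded. Let $e$ be their supremum over these histories.

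- If $k=0$, the excess is at most $\xi$.
- If $k\ge1$ and seller 2 offers product 0 with probability one, then seller 1 does too, by (7). The excess is again at most $\xi$.
- If $k\ge1$ and seller 2 waits with positive probability, the excess is at most $\eta+\delta e-1/4$.

Hence $e\le\max\{\xi,\ \eta+\delta e-1/4\}$, which implies $e\le\xi$. The third case would then have negative excess, so it never occurs.

Seller 2 therefore imitates a hit immediately. A launch of product 0 contributes exactly $p(1+h(T))/2-c_{10}=v_0(T)$ to seller 1.

*Step 4 (Outcomes at Each Delay).* Seller 1's payoff is

$$\mathbb E[\delta^{t_0}]\,v_0(T)+\mathbb E[\delta^{t_1}]\,v_1(T),$$

where $t_j=\infty$ if product $j$ is never launched. Since seller 2 does not offer product 0 at date $0$, seller 1 can secure each of $0$, $v_0(T)$, and $v_1(T)$.

- If $T<m$, both values are negative, so seller 1 launches nothing. Seller 2 launches product 2 at once, and $R(T)=\eta\beta^T/(1-\beta)$.
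- If $T=m$, then $v_1<0<v_0$, so product 0 is launched at date $0$. Seller 2 earns at least $p\delta u_{m-1}$, so $U(m)\ge p\delta/4$.
- If $T=\infty$, then $(1-\delta)v_1=H\delta^{m-1}/2>v_0>0$. Any first action other than launching product 1 pays at most $v_0+\delta v_1<v_1$. Seller 1 therefore sells product 1 forever, and $U(\infty)\le\eta+\eta H$.

In the first and third cases, both surplus measures are at most $\eta(H+1/(1-\beta))\le\varepsilon U(m)$.

*Step 5 (The Platform's Choice).* Every $T\ge m$ has

$$R(T)\le\frac{\beta^m(G+2)}{1-\beta}<\frac{\eta\beta^\ell}{1-\beta}.$$

So $T^*<m$ whenever $\min\mathcal T\le\ell$. With probability at least $1-\varepsilon$, either this happens or $\mathcal T=\{\infty\}$. This proves the first claim.

For a floor $L$, take $\ell=L$ and delete product 1. The platform still chooses $T^*<m$. Under a ban, product 0 is now launched at date $0$, so $U(\infty)\ge p\delta/4$. ∎

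The infinite costs only rule out threats that are not credible. For subgame-perfect equilibria, they can be replaced by any cost exceeding the total discounted reward available.

## 4 Restoring the Guarantees with Exclusive Licenses

Suppose a product may be offered only by its licensee. After the platform announces $T\ge L$, a regulator sells the licenses in a Vickrey–Clarke–Groves auction. The proceeds go to the regulator and count as a transfer. Costs may be private, in which case the platform maximizes expected revenue and all bounds hold in expectation under its prior.

Seller $i$ values a bundle $J$ at its single-seller payoff $U_i(J;T)$. Truthful bidding is a dominant strategy, and it produces the total value

$$U(T)=\max_{\text{partitions }(J_i)}\sum_iU_i(J_i;T).$$

Let $\mathrm{OPT}$ be the largest total profit without platform entry, over all adaptive joint plans in which each product is offered by at most one seller. If all sellers have the same costs, let $\mathrm{OPT}$ range over *all* adaptive joint plans. In that case it bounds the surplus of every equilibrium of the unlicensed market under a ban.

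**Theorem 5.** *Let $\beta>\delta$. For any number of sellers bidding truthfully, the upper bounds of Theorems 1 and 2 hold in the licensed market. Moreover,*

$$W(T^*)\ge\frac{1-1/e}{\max\{1,\kappa_L\}}\,\mathrm{OPT},\qquad S(T^*)\ge\frac{1-1/e}{\Lambda^{1/\rho}}\,\mathrm{OPT}.$$

*Proof.* There are three steps.

*Step 1 (Transferring the Bounds).* A partition and strategies chosen for one delay remain feasible for another. So the proof of Theorem 1, including (3), applies to the total $U$. Inequality (5) holds for each seller with $U_i(J_i;\infty)$ in place of $U(\infty)$. These values sum to at most $U(\infty)$, so (5) also holds for the whole market. The remainder of the upper bound in Theorem 2 uses only (3) and (5).

It remains to prove $U(\infty)\ge(1-1/e)\,\mathrm{OPT}$ for each cost profile.

*Step 2 (Bounding the Planner).* Let $x_{ij}$ be the probability that seller $i$ launches product $j$ in an optimal plan, so $\sum_ix_{ij}\le1$. Let $X_{ij}$ be the variable in (2) for cost $c_{ij}$, and set $Q_i(z)=\sum_jx_{ij}\Pr[X_{ij}>z]$. The rent argument for (1) bounds seller $i$'s expected profit by

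$$H\min_{y\ge0}\Big(y+\int_y^\infty Q_i(z)\,dz\Big)=H\int_0^\infty\min\{1,Q_i(z)\}\,dz. \tag{8}$$

The equality holds because $Q_i$ is nonincreasing.

Now suppose that $N$ sellers have the same costs and the plan is unrestricted. Additional sellers on a product add costs and rent but do not raise its reward per period. Total profit is therefore at most $NHy+\sum_js_j(y;\infty)^+$ for every $y\ge0$. The minimum over $y$ is the sum of the bounds (8) with $x_{ij}=1/N$.

*Step 3 (Rounding).* Assign the products independently, giving $j$ to seller $i$ with probability $x_{ij}$. By (2), seller $i$'s expected value under a ban is

$$H\int_0^\infty\Big(1-\prod_j\big(1-x_{ij}\Pr[X_{ij}>z]\big)\Big)dz\ge H\int_0^\infty\big(1-e^{-Q_i(z)}\big)dz .$$

This is at least $1-1/e$ times (8). The best partition does at least as well as the random one. ∎

In the market of Theorem 4, seller 1 alone can earn at least $p(H-1)/2$ from product 0. So no rule on delays alone guarantees a positive fraction of this same benchmark.

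## 5 Discussion

For a single seller, "sufficiently forward-looking" has an exact meaning. Entry never lowers the joint payoff when the platform's discount rate is at most half the seller's. A minimum delay extends this to any platform that is strictly more patient. Extreme patience is nevertheless costly for the common-discount surplus, because the platform will tolerate long waits before valuable discoveries.

With competing sellers, part of a discovery's value goes to an imitator, and neither the discoverer nor the platform has reason to protect that part. Market-independent regulation of the entry date cannot repair this in the worst case. Exclusive rights can.

The results have limits. They concern surplus net of costs, whereas the buyer utility reported in [1] is gross sales. Appendix A.1 shows that global entry has no constant guarantee for gross sales. The constant in Theorem 3 is not optimized, and the upper bound in Theorem 2 is matched only in the two stated limits. With unequal costs, the benchmark in Theorem 5 excludes plans in which one seller takes over another's discovery.

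## A Deferred Constructions for Section 2

A *locking product* with parameters $a>0$ and $d\ge0$ has a small hit probability $p$ and hit reward $a/p$. Its flop reward is a fixed $b>aH$, and its cost is $d+(1-p)Hb$. We take $p$ small enough that $a/p>b$. Its stand-alone value is $ah(T)-d$, and its index is

$$\sigma(T)=\frac{a\,h(T)-d}{p\,h(T)+(1-p)H}<b. \tag{9}$$

If it is launched and flops, the seller sells it forever.

### A.1 The Equal-Revenue Market

Fix $K>L$ and $0<\epsilon<\delta^K$ with $(1+\epsilon)\beta<1$. Set $a_{L-1}=0$ and

$$a_L=(1+\epsilon)(1-\beta)\beta^{-L},\qquad z_L=h(L)-\epsilon,$$

$$a_m=(1-\beta)\beta^{-m},\qquad z_m=h(m-1)+\epsilon\qquad(L<m\le K).$$

The $a_m$ are strictly increasing. For $L\le m\le K$, include a locking product with parameters $a_m$ and $d_m=\sum_{i=L}^m(a_i-a_{i-1})z_i$. All products have the same $p$. Product $m$ has stand-alone value

$$V_m(T)=\sum_{i=L}^m(a_i-a_{i-1})\big(h(T)-z_i\big).$$

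For $T\ge L$, the $i$th term is positive if $i\le T$ and negative otherwise. By (9), the seller starts with product $\min\{T,K\}$. With probability $1-p$ it launches nothing else. Hence $A_\delta(T)$ and $A_\beta(T)$ both equal $a_{\min\{T,K\}}+O(p)$, uniformly in $T$.

As $p\to0$, revenue tends to $1+\epsilon$ at $T=L$, to $1$ for $L<T\le K$, and to $\beta^{T-K}$ for $T>K$. So $T^*=L$ for small $p$. Applying (1) at the largest index gives $U(L)\le\epsilon a_L+O(p)$.

Let $p\to0$ and then $\epsilon\to0$. Then

$$W(L)\to1,\qquad R(K)\to1,\qquad S(L)\to H(1-\beta)(\delta/\beta)^L,$$

$$U(\infty)\ge U(K)\ge V_K(K)\to\sum_{T=L+1}^K(1-\beta)\delta^{T-1}\beta^{-T}.$$

As $K\to\infty$, the last sum tends to $\kappa_L$, including when $\kappa_L=\infty$. This gives the ratios $\kappa_L$ and $1+\kappa_L$ in Theorem 1. For Theorem 2 it gives $(1-\delta)/(\beta-\delta)$ when $\beta>\delta$, and $\infty$ otherwise. The remaining ratio $1$ in Theorem 1 is attained by a single free product with $p_j=0$ and $b_j>0$.

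Finally, raise the flop reward of product $K$, together with its cost, before letting $p\to0$. None of the limits above changes. Gross sales under a ban become arbitrarily large, while gross sales at $T^*$ change by $O(p)$. So gross sales admit no constant guarantee.

### A.2 An Excessively Patient Platform

Assume $2H(1-\beta)\le1$. Let $n\ge0$ be the largest integer with $\beta^n\ge2H(1-\beta)$, and take $K$ with $\beta^K<1-\beta$. The market has three kinds of products, all with hit probability $p$:

- $n$ *minor* products with $g=1$, $b=0$, and $c=0$;
- $K$ *major* products with $g=1/p$, $b=0$, and $c=(1-p/2)h(L)$;
- one locking product with $a=2H$ and $d=2Hh(L)$.

At $T=L$, each major product has a positive index, each minor product has twice that index, and the locking product has index zero. So all minor products are launched first, followed by all major ones. Therefore

$$A_\beta(L)\ge\frac{\beta^n(1-\beta^K)}{1-\beta}-O(p),\qquad A_\delta(L)\le H\delta^n(1+2\delta^K)+O(p).$$

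Also $U(L)=O(p)$, by (1).

For $T>L$, let $\Delta=h(T)-h(L)\ge\delta^L$. The locking product has index at least $2\Delta$, and every other product has index at most $\Delta+pH$. For small $p$ the locking product is launched first, so $A_\beta(T)=2H+O(p)$. Since $\beta^n(1-\beta^K)/(1-\beta)>2H\beta$, the platform chooses $T^*=L$.

The locking product alone gives $U(\infty)\ge2H^2\delta^L$. Letting $p\to0$ and then $K\to\infty$ yields $C_L\ge2\delta^{-n}$. By the choice of $n$, we have $\delta^{n+1}<(2H(1-\beta))^{1/\rho}$. This proves (6).

### A.3 Heterogeneous Entry with an Impatient Platform

Let $\beta<\delta$ and fix $\epsilon>0$. Product 1 is a sure hit with $g=\delta^{-m}/H$ and $c=\delta^{-m}-1$. It is worth $1$ under a ban, and it is launched only if $T_1\ge m$. Its revenue to the platform is thus $O((\beta/\delta)^m)$. Product 2 is a locking product with $a=\epsilon$, $d=0$, and $p\le\epsilon$.

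Setting both delays to $1$ earns $\epsilon\beta/(1-\beta)$ when $m\ge2$. Any policy under which product 1 is launched first postpones product 2 by at least $m$ periods, so its revenue tends to zero as $m\to\infty$.

For large $m$, the optimal policy therefore has product 2 launched first. Product 1 is then launched with probability at most $\epsilon$. Hence $W(\mathbf T^*)=O(\epsilon)$, while $W(\infty)\ge1$.
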